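# How Many Examples Does Negation Add? Learning Normal Logic Programs from Few Examples of Bounded Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The system TRACYnot learns a normal logic program by selecting candidate clauses, and turns the negated atoms it meets into further examples. We ask how many examples it ends up with, and how large a correct program must be. We fix the shapes of the candidate clauses (allowing base clauses for every predicate), the depth of derivations, and a bound on the answers of background calls. The outcome is decided by a kind of cycle, called a pump, in a graph built from the shapes. Without a pump, n examples lead in the worst case to Θ(n^κ) examples and clauses, for a computable integer κ. With a pump, a constant number of examples of constant depth can force arbitrarily many clauses, even without recursion. We also classify the existence of a correct program when the number of examples is fixed. For all sufficiently large fixed bounds, the problem is in logarithmic space, P-complete or NP-complete, and the same graph tells which.

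## 1 Introduction

A learner that selects clauses from a set CC of candidates has 2^|CC| programs to choose from. For definite clauses, Bergadano and Gunetti [1] observed that it is enough to choose one derivation, or *trace*, for each positive example. With few examples of small depth, a solution exists only if a small one does, and their system TRACY finds it in time polynomial in |CC|.

Bergadano, Gunetti, Nicosia and Ruffo [2] extended the method to negation as failure. A clause may now be needed only to stop the derivation of a negative example, a difficulty noticed earlier for cut [3]. Their system TRACYnot finds such clauses by adding examples during the search. They give its cost as |CC|^((n+m)d), for n given and m added positive examples of depth d, and argue informally that m is small when the given examples are few and shallow.

We ask for which hypothesis spaces this is true, and whether another learner can do better when it is false. We group hypothesis spaces by the pattern in which the predicates to be learned call one another.

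**Definition 1** A *skeleton* Σ consists of finitely many target predicates and finitely many *shapes* p ← L₁, …, L_k, where each L_i is q or not q for a target predicate q. Each target predicate is a *test* (all arguments are inputs) or a *generator* (some are outputs). Every p has the empty shape p ←.

The shape of a clause is obtained by erasing its arguments and its background literals. We associate a graph with Σ, with two nodes p⁺ and p⁻ for each predicate. Certain cycles are called *pumps*, and nodes reachable from a pump are called *wild*. For bounded depth and boundedly many answers to background calls, we prove the following.

| Skeleton | Smallest solution for n examples, worst case | Existence of a solution, n fixed | Search by traces, n fixed |
|---|---|---|---|
| no pump | Θ(n^κ) clauses | logarithmic space | polynomial |
| a pump, no p with both nodes wild | unbounded | P-complete | exponential |
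| some p with both nodes wild | unbounded | NP-complete | exponential |

The lower bounds hold for determinate, function-free background knowledge. In the last two rows they require n and the depth to reach constants depending on Σ.

Several hardness results are known for clause selection. Kolaitis, Popa and Qian [9] proved that minimizing errors is NP-hard for non-recursive Horn rules. Si et al. [13] proved that fitting the examples exactly is NP-hard for Datalog. In both, the number of examples grows with the input. Abduction from normal programs [5] and learning of answer set programs [11] have been classified by semantics and reasoning task, and Truszczyński [14] gave trichotomies for reasoning with propositional programs. Comer and Tannen [4] repair one missing answer in polynomial time for a fixed semi-positive Datalog query, but their repairs insert and delete single facts. Here one clause brings many consequences at once, and this causes the growth. We know of no earlier classification for a fixed number of examples of fixed depth, beyond the definite case of [1].

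Sections 2 and 3 fix the setting and give an example. Section 4 defines the graph and κ. Sections 5 and 6 treat skeletons without and with a pump, and Section 7 proves the complexity classification. Section 8 works out some cases.

## 2 Review of Learning by Traces

We write a ground atom as p(u,y), where u collects the inputs and y the outputs. For a test, y is always a dummy value ⋆. The *call* of this atom is p(u).

**Definition 2** A *task* over Σ consists of finite sets E⁺ and E⁻ of ground atoms and a finite set CC of clauses. Each clause has a shape in Σ and is given by a finite table of ground *rules* of that shape.

The task has *depth* d if each call is given a *rank* in {1, …, d}, such that the body calls of every rule have smaller rank than its head call. An atom has the rank of its call.

The task has *branching* b if the following holds for the rules of any one clause with any one head call:

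- rules that agree on the outputs of the positive literals before position i show at most b different calls at i (at most b different atoms, if L_i is negative);
- rules that agree on the outputs of all positive literals show at most b different heads.

It is *determinate* if b = 1.

For P ⊆ CC, truth is defined by induction on rank: an atom is true in P if it heads a rule of P whose body literals are true. A *solution* is a P in which all of E⁺ is true and all of E⁻ is false.

To obtain a task from Prolog, take a well-moded hypothesis space in which negated target literals are ground when selected and the background knowledge calls no target predicate. Run all of CC on the calls of the examples, letting each negated target literal succeed and running its call as well. Record the successful clause instances, without their background literals. Depth d means that this run nests at most d target calls. Branching is bounded if each stretch of background literals has boundedly many answers. For fixed bounds and polynomial-time background predicates, the tables are computed in polynomial time.

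Conversely, every determinate task comes from function-free clauses. Before each target literal, insert a background literal that looks up its inputs (all its arguments, if it is negated) from the head inputs and the earlier outputs. At the end, insert one that looks up the head output. Each of these background predicates is a finite partial function.

A *trace* of an atom a is a rule with head a, together with a trace of each of its positive body atoms. Its *negated atoms* are those occurring under "not" in its rules. It is *over* P if it uses only clauses of P. Thus a is true in P exactly when it has a trace over P whose negated atoms are false in P.

We use the following precise version of TRACYnot, which we call *trace search*. It keeps a set G⁺ of atoms, initially E⁺, some of which have a chosen trace. At any moment, Q is the set of clauses in the chosen traces, and G⁻ is E⁻ together with their negated atoms.

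> **while** one of the following steps applies, perform it:
>
> *cover:* take an atom of G⁺ with no chosen trace, and choose a trace for it;
>
> *block:* take a trace over Q of an atom of G⁻, none of whose negated atoms is in G⁺; choose one of these atoms and put it in G⁺.
>
> **output** Q.

Pending items may be taken in any order. Each "choose" is a backtrack point, and fails if there is nothing to choose. The alternation of the two steps resembles the abductive procedure of [6]. The next lemma is the soundness and completeness result of [2] for this version.

**Lemma 1** *Trace search terminates, outputs only solutions, and finds a solution if there is one.*

**Proof:** There are finitely many atoms and traces, so the search terminates. On output, induction on rank shows that G⁺ is true and G⁻ is false in Q. Indeed, the chosen trace of an atom of G⁺ has all its negated atoms in G⁻, and every trace over Q of an atom of G⁻ has a negated atom in G⁺.

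If P is a solution, each step has a choice preserving the following invariant: Q ⊆ P, G⁺ is true in P, and G⁻ is false in P. That branch never fails. □

## 3 Example

Let link be a generator, and let CC consist of the clauses

> oneway(X) :- link(X,Y), not link(Y,X).
>
> c_i = link(X,Y) :- f_i(X,Y).  (0 ≤ i ≤ N)

The background facts are f₀(o,o′), f_i(a,i+1) for 0 ≤ i < N, and f_i(i,a) for 1 ≤ i ≤ N. Each f_i is a partial function. There is one positive example, oneway(o), and one negative example, oneway(a).

The positive example requires the first clause and c₀. But c₀ also gives link(a,1), so the negative example requires link(1,a). Only c₁ gives this atom, and c₁ also gives link(a,2). Continuing in this way, we find that the only solution is CC itself.

The task is determinate, has depth 2, and contains no recursion. Yet N positive examples are added, because each new clause opens a new derivation of the same negative example.

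## 4 Where Added Examples Come From

### 4.1 The graph

An atom of p *agrees with* the node p⁺ if it is true, and with p⁻ if it is false. For L = q put L⁺ = q⁺ and L⁻ = q⁻. For L = not q put L⁺ = q⁻ and L⁻ = q⁺. A ground literal is then true if its atom agrees with L⁺, and false if its atom agrees with L⁻.

**Definition 3** A predicate p *feeds* an occurrence of a literal L in a shape σ if

1. p is the head of σ, or
2. there are generators q₀, …, q_t = p, with t ≥ 0, such that q₀ occurs positively before L in σ, and each q_{j+1} occurs positively in the body of a shape of q_j.

**Definition 4** The *graph* of Σ has *ordinary arcs* p⁺ → L⁺ and p⁻ → L⁻ for each body literal L in a shape of p. It has a *feedback arc* p⁺ ⇒ L⁻ whenever p feeds L. A *pump* is a cycle containing a feedback arc. A node is *wild* if it lies on a pump or is reachable from one, and *tame* otherwise.

Ordinary arcs describe descent within a derivation, and are the signed dependencies of Kunen [10]. A feedback arc records that a new clause for p can confront an old negative example with a new instance of L. Forbidding cycles through a special kind of arc is an idea familiar from weak acyclicity in data exchange [7].

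### 4.2 The exponent

Fix d ≥ 2. A shape *fits* rank r if it is empty or r ≥ 2. We define a context-free grammar with one terminal e. Its nonterminals are ⟨v,r⟩ for nodes v, ⟨σ⟩ for shapes σ, and ⟨out p,r⟩ for generators p, where 1 ≤ r ≤ d.

For σ = p ← L₁, …, L_k, let Out(σ,i,r) be the string containing one symbol ⟨out q,r−1⟩ for each positive generator literal q before position i. The first production below is present for all v and r. The others are present for every σ, every r that σ fits, every i ≤ k and every r′ < r.

> (G1) ⟨v,r⟩ → e
>
> (G2) ⟨σ⟩ → ⟨p⁺,r⟩
>
> (G3) ⟨L_i⁺,r′⟩ → ⟨p⁺,r⟩
>
> (G4) ⟨L_i⁻,r′⟩ → ⟨p⁻,r⟩ ⟨σ⟩ Out(σ,i,r)
>
> (G5) ⟨out p,r⟩ → ⟨σ⟩ Out(σ,k+1,r), if p is a generator

Every nonterminal derives some word. Let κ(X) be the supremum of the lengths of the words derived from X, and put κ(Σ,d) = max_σ κ(⟨σ⟩). Since empty shapes fit every rank, this is also the maximum of the κ(⟨p⁺,r⟩).

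**Lemma 2** *If v is tame, then ⟨v,r⟩ has finitely many parse trees.*

**Proof:** Follow a branch of a parse tree downward, and consider two consecutive nonterminals on it that carry nodes, first ⟨w,s⟩ and then ⟨w′,s′⟩. If they are adjacent, then w′ → w is an ordinary arc and s′ > s. Otherwise the branch passes through (G4), at most d uses of (G5), and (G2). By Definition 3, w′ ⇒ w is then a feedback arc.

Read upward, the branch therefore gives a walk ending at v. No feedback arc occurs twice on it, since v is tame. Every stretch of ordinary arcs has length less than d. So the height of the parse trees is bounded. □

If Σ has no pump, κ(Σ,d) is therefore finite and can be computed from the grammar.

## 5 Skeletons Without a Pump

Constants in this section depend only on Σ, d and b. We bound a little more than trace search does, because Section 7 needs the stronger statement.

Given G⁺ and chosen traces for some of its atoms, define Q and G⁻ as before. By induction on rank, call a rule *live* if its clause is in Q and its positive body atoms are *possible*. Every test atom is possible, and a generator atom is possible if it heads a live rule.

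The *explored* calls form the least set that contains the calls of G⁻, and contains the positive body calls of a live rule whenever it contains its head call.

**Definition 5** G⁺ and its chosen traces form a *state* if each atom of G⁺ is in E⁺ or is negated in a live rule with an explored head call.

In a trace over Q of an atom of G⁻, all rules are live and all head calls are explored. These properties persist as Q and G⁻ grow. Hence every stage of trace search is a state.

For a state of a task with at most n examples, define the following numbers.

- #e = n.
- #⟨p⁺,r⟩ counts the atoms of p of rank r in G⁺, plus the positive body occurrences of atoms of p of rank r in chosen traces.
- #⟨p⁻,r⟩ counts the explored calls of p of rank r.
- #⟨σ⟩ counts the clauses of shape σ in Q.
- #⟨out p,r⟩ is the largest number of possible atoms sharing a call of p of rank at most r.

**Lemma 3** *In every state, #⟨v,r⟩ = O(n^κ(⟨v,r⟩)) for each tame node v. This holds whether or not Σ has a pump.*

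**Proof:** We show that there is a constant C such that, for every nonterminal X,

> #X ≤ C · ∑ #Y₁ ⋯ #Y_j,  (1)

where the sum is over the productions X → Y₁ … Y_j.

The chosen traces contain at most #⟨p⁺,r⟩ occurrences of rules whose head has predicate p and rank r. This gives (1) for ⟨σ⟩, by (G2).

Next fix a clause of shape σ in Q and a head call of rank at most r. List the outputs of a live rule from left to right. A test contributes only ⋆. Given the earlier outputs, a positive generator literal q has at most b calls, each with at most #⟨out q,r−1⟩ possible atoms. So at position i these rules show at most

> b^i · ∏ #Y, with Y ranging over Out(σ,i,r),

different calls, or different atoms if L_i is negative. With i = k+1, the same expression bounds the number of heads. Summing over clauses gives (1) for ⟨out p,r⟩, by (G5).

Finally, each object counted by #⟨v,r′⟩ has one of three origins.

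- It comes from a given example. This is covered by (G1).
- It comes from position i of a rule in a chosen trace, and v = L_i⁺. This is covered by (G3).
- It comes from position i of a live rule with an explored head call, and v = L_i⁻. By the bound above, this is covered by (G4).

This proves (1). If X has finitely many parse trees, induction on their greatest height now gives #X = O(n^κ(X)). Apply Lemma 2. □

Our lower bounds use *padding*. For each p, take two atoms ⊤_p and ⊥_p of rank 1, with different calls. The first is a positive example, and is the only rule of a new clause of empty shape. The second heads no rule. A *padded* rule has ⊤ atoms at its positive positions and ⊥ atoms at its negative positions, except where we specify something else. Padding literals are true in every solution. A *new* atom has a new call and output ⋆.

**Lemma 4** *Suppose ⟨σ⟩ has a parse tree with j leaves. For each m ≥ 1 there is a solvable determinate task of depth d, with jm + O(1) examples, in which every solution has at least m^j clauses.*

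**Proof:** Work upward through the tree. To each occurrence of a nonterminal with l leaves below it we attach a family of m^l objects:

- to ⟨v,r⟩, new atoms of rank r, meant to agree with v;
- to ⟨σ⟩, clauses of shape σ, meant to be selected;
- to ⟨out p,r⟩, atoms sharing one new call of rank r, meant to be true.

The construction depends on the production used.

(G1) Take m new atoms, and make them examples with the sign of v.

(G2) For each atom a of the child's family, create a clause of shape σ with a padded rule for a. These clauses form the family.

(G3) Do the same, but place a new atom at position i of each rule. These atoms form the family.

(G4) Take each combination of an atom a from the first child, a clause c from the second, and one atom from each remaining child. Give c a padded rule with head a, the latter atoms at their generator positions, and a new atom at position i. The new atoms form the family.

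(G5) Take a new call p(u). For each combination of a clause c from the first child and one atom from each remaining child, give c a padded rule with those atoms in its body. Its head is p(u,y), where y is a new output. These heads form the family.

Ranks decrease along rules. Once a clause and a head call are fixed, each call, each negated atom and the head are determined by the preceding outputs. So the task is determinate.

In any solution, every object behaves as intended, by induction up the tree. In (G2) and (G3), a is true and has just one rule, so its clause is selected and its body is true. In (G4), a is false, c is selected and all the other literals are true, so the literal at position i is false. In (G5), c is selected and the body is true. In particular, every solution contains the m^j clauses at the root.

Finally, CC is a solution, because all atoms behave as intended in CC, by induction on rank. An atom meant to be true has a rule whose literals are all meant to be true. Every rule for an atom meant to be false has a literal meant to be false. □

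**Theorem 1** *Let Σ have no pump, fix d ≥ 2 and b ≥ 1, and put κ = κ(Σ,d). On tasks of depth d and branching b with at most n examples, |G⁺|, |G⁻| and |Q| are O(n^κ) on every branch of trace search, whatever the size of CC. For every large n, some solvable determinate task of this kind has only solutions with Ω(n^κ) clauses, and every successful branch on it has |G⁺| = Ω(n^κ).*

**Proof:** Lemma 3 bounds |G⁺|. Traces have bounded size, so |Q| = O(|G⁺|) and |G⁻| ≤ n + O(|G⁺|). For the lower bounds, apply Lemma 4 with j = κ and m = ⌊(n − O(1))/κ⌋. □

## 6 Skeletons With a Pump

We show that a fixed number of examples can impose any number of constraints on the selected clauses.

**Definition 6** A *specification* consists of a finite set of *main clauses* and at most two *start sets*. Each start set consists of main clauses for one predicate.

A main clause is either *plain* or a *switch* of a feedback arc p⁺ ⇒ v₀. Such a switch is a clause for p, and carries at most two *requirements* (v,S). Here v is reachable from v₀ (possibly v = v₀), and S is a set of main clauses for the predicate of v.

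A set K of main clauses *satisfies* (v,S) if K ∩ S ≠ ∅ when v is positive, and K ∩ S = ∅ when v is negative. It is *good* if it meets every start set and satisfies all requirements of its members.

**Lemma 5** *There are constants n₀ and d₀, depending only on Σ, with the following property. From a specification with M main clauses one can construct, in logarithmic space, a determinate task of depth d₀ with at most n₀ examples and O(M+1) clauses. The restrictions of its solutions to the main clauses are exactly the good sets.*

**Proof:** Start with padding. For each shape add a *service clause*, and force it by a new positive example whose only rule is a padded rule of that clause. We consider only programs containing the padding and service clauses. Plain clauses get the empty shape.

*Switches.* For each feedback arc α = (p⁺ ⇒ L⁻), fix a witness from Definition 3, with shape σ and with a shortest chain in case 2. Take two new negative examples e_{α,1} and e_{α,2} for the head predicate of σ. A switch c of α may be given up to two *exits*, which are atoms for the predicate of L. We attach its j-th exit a as follows.

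- In case 1, c has shape σ. Give it the padded rule with head e_{α,j} and with a at L.
- In case 2, c has the empty shape. Take new calls q₀(u₀), …, q_t(u_t), depending only on α and j. Give c the fact q_t(u_t,c), whose output is the name of c. For l < t, give the appropriate service clause a padded rule deriving q_l(u_l,c) from q_{l+1}(u_{l+1},c). Give the service clause of σ a padded rule with head e_{α,j}, with q₀(u₀,c) at its position, and with a at L.

In case 2, a is determined by the earlier output c, so determinacy is preserved. In both cases:

> (∗) All the examples e_{α,j} are false exactly when each exit of each selected switch agrees with the target node of that switch's arc.

*Sets.* For each set S in the specification, take a new atom any(S) for its predicate, and give each c ∈ S a padded rule for it. This atom is true exactly when a member of S is selected. If S is a start set, make any(S) a positive example.

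*Wires.* Let (v,S) be the j-th requirement of a main switch c whose arc ends at v₀. Take a shortest path v₀, …, v_l = v, and atoms a₀, …, a_l for its predicates. The last is a_l = any(S), and the others are new. Make a₀ the j-th exit of c. Then treat each arc of the path.

- If v_i → v_{i+1} is ordinary, give the service clause of its shape a padded rule with head a_i and with a_{i+1} at the relevant position. Then a_i agrees with v_i exactly when a_{i+1} agrees with v_{i+1}.
- If v_i ⇒ v_{i+1} is a feedback arc, create a new switch of that arc, called a *relay*. Give it a padded rule for a_i and the single exit a_{i+1}. The node v_i is positive, so a_i agrees with it exactly when the relay is selected.

*Correctness.* If a solution contains c, then a₀ agrees with v₀ by (∗). Agreement passes along the wire, using (∗) again at relays. So any(S) agrees with v. Hence the main clauses of a solution form a good set.

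Conversely, let K be good. Select K, the padding and service clauses, and the relays on the wires of members of K. On each of these wires a_l agrees with v_l, and agreement passes backward to all the a_i. By (∗) the negative examples are false. The positive examples are true because K meets the start sets.

*Bounds.* The number of examples depends only on Σ. Let π be the number of target predicates. Below an example e_{α,j}, a sequence of nested calls passes through at most π chain calls or at most 2π wire atoms, and then padding. So d₀ = 2π + 2 suffices. Apart from the service rules of case 2, each clause has at most one rule per head call, so the task is determinate. Each requirement adds boundedly many clauses, by a fixed pattern that can be written out in logarithmic space. □

**Theorem 2** *Let Σ have a pump. For each m ≥ 1 there are determinate tasks of depth d₀, with at most n₀ examples and O(m) clauses, of the following two kinds:*

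*(a) a solvable task in which every solution has at least m clauses, so that a successful trace search adds Ω(m) positive examples;*

*(b) an unsolvable task on which trace search visits at least 2^m branches, in whatever order it takes pending items.*

**Proof:** Use switches of a feedback arc g⁺ ⇒ v₀ on a pump. The node g⁺ is reachable from v₀.

(a) Take switches c₁, …, c_m and the start set {c₁}. For i < m, let c_i require (g⁺,{c_{i+1}}). The only good set contains all the c_i. Apply Lemma 5, and recall that traces have bounded size.

(b) Take disjoint pairs of switches S₁, …, S_m, and put S_{m+1} = ∅. Let S₁ be the start set, and let both members of S_i require (g⁺,S_{i+1}). There is no good set, so the whole search tree is visited.

Pick one switch from each pair. Follow the branch that uses the picked switch for any(S_i) and never blocks on a padding atom. A wire is entered, or continued past a relay, only after the corresponding switch is in Q. Relays and wire ends sit at positive nodes, so each trace that needs blocking has a negated wire atom on which to block. Each atom that needs covering has a trace, until any(∅) is reached. So the branch fails only after all m picked switches are in Q. Different picks give different branches. □

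## 7 Complexity of Learning

Let FIT(Σ,n,d,b) be the problem of deciding whether a task over Σ, with at most n examples, depth d and branching b, has a solution. All four parameters are fixed.

Theorem 2 does not show that this problem is hard. For the next two lemmas, assume that *no predicate has both nodes wild*. Let A be the set of predicates p with p⁺ wild, and let CC_A be the set of their clauses.

Each p ∈ A has only the empty shape. Indeed, a body literal L would give arcs p⁺ → L⁺ and p⁺ ⇒ L⁻, making both nodes of its predicate wild.

Call a test t a *boundary predicate* if t⁻ is tame. A *segment* is defined like a trace, except that positive body atoms of boundary predicates are left unexpanded. We call these its *boundary atoms*.

**Lemma 6** *A segment contains at most one occurrence of a rule of CC_A.*

**Proof:** Suppose there are two, with head predicates g and h in A. Both have empty bodies, so they descend from different positive literals L_i and L_j of some rule. Say that g descends from L_i, and i < j.

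Let q be any predicate on the path from L_i down to g, endpoints included. Ordinary arcs lead from q⁻ to g⁻, which is tame, so q⁻ is tame. Since q was expanded, it is not a boundary predicate, and must be a generator.

Thus g feeds L_j. The arc g⁺ ⇒ L_j⁻ and the ordinary arcs from L_j⁻ to h⁻ make h⁻ wild. This contradicts h ∈ A. □

**Lemma 7** *If no predicate has both nodes wild, then FIT(Σ,n,d,b) is in P.*

**Proof:** A *guess* consists of a set T ⊇ E⁺ of atoms with one trace each, and a set F of atoms containing E⁻ and the negated atoms of these traces. Let R be the set of clauses outside CC_A used in the traces.

For a guess we build a propositional formula Φ, with a variable x_c for each c ∈ CC_A. If the predicate of an atom a is in A, let [a] be the disjunction of the x_c for which c contains the fact a. Otherwise let [a] be the constant true if a ∈ T, and false if not. The conjuncts of Φ are:

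1. x_c, for each c ∈ CC_A used in the traces of T;
2. ¬x_c ∨ [a₁] ∨ … ∨ [a_l], for each segment over R ∪ CC_A of an atom of F that has no boundary atom in F. Here a₁, …, a_l are the negated atoms of the segment, and c is its clause from CC_A. If it has no such clause, omit ¬x_c.

By Lemma 6 this is well defined. The formula has polynomial size, and each conjunct has at most one negative literal. Satisfiability of such dual-Horn formulas is decidable in polynomial time [12].

*If Φ is satisfiable, there is a solution.* Take a satisfying assignment, and let P consist of R and the clauses c with x_c true. We prove by induction on rank that a is true in P if a ∈ T or [a] holds, and false in P if a ∈ F.

If a ∈ T, its trace is over P and its negated atoms lie in F, so a is true. If [a] holds and a ∉ T, then a is a fact of P.

Now suppose a ∈ F is true in P. Take a trace of a over P whose negated atoms are false, and cut it down to a segment. The boundary atoms are true and have smaller rank, so they are not in F. The segment therefore contributes a conjunct. Its literal ¬x_c, if present, is false, so some [a_i] holds. By induction a_i is true, a contradiction.

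*If there is a solution P, some guess of bounded size has Φ satisfiable.* Start from G⁺ = E⁺ and repeat the following steps until neither changes anything:

- give an atom of G⁺ that has no chosen trace a trace over P whose negated atoms are false in P;
- put in G⁺ any atom that is true in P and is negated in a live rule with an explored head call.

The result is a state with Q ⊆ P, G⁺ true in P, and G⁻ false in P. Let T consist of E⁺ and the atoms of G⁺ with predicates outside A, with their chosen traces. Let F consist of G⁻ and those atoms of boundary predicates that are false in P and have an explored call.

Lemma 3 bounds |T| and the number of explored calls of boundary predicates by constants. The traces of G⁺ \ T are single facts of CC_A. Hence |G⁻| and |F| are bounded as well, and R = Q \ CC_A.

Set x_c true exactly when c ∈ Q. Conjuncts of the first kind hold. Consider one of the second kind. If its segment uses a clause outside Q, then ¬x_c holds.

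Otherwise the segment is over Q. Its rules are live, by induction from the leaves, since test atoms are always possible. Its head calls and boundary calls are explored, by induction from the root. Its boundary atoms are not in F, so they are true in P. Its root is false in P, so one of its negated atoms a_i is true in P. By construction a_i ∈ G⁺. Either its predicate is outside A and a_i ∈ T, or its chosen trace is a fact of a clause in Q ∩ CC_A. In both cases [a_i] holds.

There are polynomially many guesses of bounded size, and the algorithm tries them all. □

**Theorem 3** *Let Σ be a skeleton, and let n₀, d₀ be as in Lemma 5. Fix n ≥ 1, d ≥ 2 and b ≥ 1.*

*(I) If Σ has no pump, then FIT(Σ,n,d,b) is in logarithmic space, and trace search solves it in polynomial time.*

*(II) If Σ has a pump but no predicate has both nodes wild, then the problem is in P. It is P-complete if n ≥ n₀ and d ≥ d₀.*

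*(III) If some predicate has both nodes wild, then the problem is in NP. It is NP-complete if n ≥ n₀ and d ≥ d₀.*

**Proof:** Truth in a given program can be evaluated by a recursion of depth d, with boundedly many pointers at each level. So the problem is always in NP.

(I) By Lemma 1 and Theorem 1, it suffices to try all programs of a certain constant size, which takes logarithmic space. Each step of trace search adds or covers an atom of G⁺, so its branches have bounded length. Each step has polynomially many choices.

(II) Membership is Lemma 7. For hardness we reduce from the monotone circuit value problem, which is P-complete under logarithmic-space reductions [8]. Represent each gate and each input by a switch of an arc g⁺ ⇒ v₀ on a pump, with these requirements:

- an OR gate with arguments c and c′ requires (g⁺,{c,c′});
- an AND gate requires (g⁺,{c}) and (g⁺,{c′});
- a false input requires (g⁺,∅), and a true input requires nothing.

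The start set contains only the output gate. Every member of a good set evaluates to true, by induction on the circuit. If the output is true, the true gates and inputs form a good set. Apply Lemma 5.

(III) Let p⁺ and p⁻ be wild. Choose a feedback arc α leaving g⁺ on a pump that reaches p⁻, and a feedback arc β leaving h⁺ on a pump that reaches p⁺. The two pumps may differ.

Let D₁ ∧ … ∧ D_s be a formula in conjunctive normal form over z₁, …, z_m. Take a plain clause c_λ for p for each propositional literal λ. Take switches t_i, f_i of α for i ≤ m, and switches k_j of β for j ≤ s. The start sets are {t₁,f₁} and {k₁}, and the requirements are:

- t_i and f_i require (g⁺,{t_{i+1},f_{i+1}}), for i < m;
- t_i requires (p⁻,{c_{¬z_i}}), and f_i requires (p⁻,{c_{z_i}});
- k_j requires (h⁺,{k_{j+1}}), for j < s;
- k_j requires (p⁺,{c_λ : λ occurs in D_j}).

A good set contains t_i or f_i for every i, so the literals λ whose clauses c_λ it contains are consistent. It contains every k_j, so these literals meet every D_j. Conversely, a satisfying assignment gives a good set: take the c_λ of the true literals, t_i or f_i according to the value of z_i, and all the k_j. Apply Lemma 5. □

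## 8 Some Cases

*The skeletons of [2].* In the hypothesis space for intersection, the generator int may call member or not member and then itself, and the test member may call itself. There is no pump. The grammar gives κ(⟨int⁺,r⟩) = 1 and κ(⟨int⁻,r⟩) = d − r + 1. Applying (G4) to not member at rank 2 gives κ = d.

For the Hamiltonian cycle program, regard hamilton, uncovered and member as tests, and path as self-contained background knowledge. Again there is no pump. For d ≥ 3, both nodes of uncovered reach exponent 2, and κ = 4. For these two skeletons the expectation of [2] is correct: the number of added examples is bounded independently of CC.

*Layers of negation.* Take tests p₁, …, p_s with the shapes p_i ← not p_{i+1}, and let d ≥ s ≥ 2. Let a_i and z_i be the largest exponents of p_i⁺ and p_i⁻. Both are attained at rank d − i + 1. We have a₁ = z₁ = 1, while (G3) and (G4) give

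> z_{i+1} = a_i,  a_{i+1} = a_i + z_i.

So κ is the Fibonacci number F_{s+1}. With ten predicates, no recursion and at most one target literal per body, n examples can require on the order of n⁸⁹ clauses.

*Stratification.* If all predicates are tests, there is a pump exactly when there is recursion through negation. Indeed, all arcs then follow predicate dependencies, and a cycle through a feedback arc must use a negative literal to return to a positive node. Conversely, a dependency cycle through negation gives a pump on the positive nodes. For example, the skeleton with shape win ← not win is in class (III).

With generators, stratification no longer suffices. The skeleton of Section 3 has link⁺ as its only wild node, so it is in class (II). Replace its first shape by that of

> intransitive(X) :- link(X,Y), link(Y,Z), not link(X,Z).

Now link also feeds a positive link literal, and link⁻ becomes wild. This non-recursive skeleton, with two predicates and one negation, is in class (III).

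## 9 Discussion and Conclusion

*Scope of the results.* The lower bounds are worst cases over all tasks with a given skeleton. They use arbitrary lists of candidate clauses and background tables that grow with CC, so a particular hypothesis space may behave much better. The upper bounds need bounded depth and branching, and the degrees of their running times depend on the fixed parameters. For skeletons with a pump, we have not determined the least n and d at which hardness begins.

*Consequences for learning systems.* Whether few shallow examples keep a trace search small can be decided from the clause shapes and modes, before any candidate is generated. If there is no pump, the main advantage of TRACY survives negation, although the exponent may be large. If there is one, no learner that selects from CC can guarantee a short program. In class (II) a polynomial learner still exists: it guesses a bounded part of the program and finds the rest by solving a dual-Horn formula. In class (III), for large enough fixed n and d, none exists unless P = NP.
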